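\documentclass[11pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\Ob}{\mathcal O}
\newcommand{\En}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Sp}{\mathbb S_+}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Alternating observation on the faces of a box]{Alternating Observation of Waves on the Faces of a Box: Covering Criterion and Resonant Switching Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet wave equation in a box of any dimension $d$, each whole face being observed during a finite union of time intervals. We prove that exact observability is equivalent to a covering condition on these intervals. For $d=1$ this is the theorem of Agresti, Andreucci and Loreti. When opposite faces are exchanged every $T_0$ units of time, we find all the $T_0$ that give observability, which answers a question of those authors, and we determine the optimal time within a factor $3$. As $T_0\to0$, its least order of growth is $T_0^{3-2(3/2)^d}$. For measurable sets of times the covering condition is still necessary and implies unique continuation, but in a cube of any dimension $d\ge2$ it no longer implies observability.
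\end{abstract}
\maketitle

\section{Introduction and main results}

Let $d\ge1$ and $\Omega=(0,L_1)\times\dots\times(0,L_d)$. We consider the problem
\begin{equation}\label{wave}
u_{tt}-\Delta u=0\ \text{ in }\Omega\times\R,\qquad u=0\ \text{ on }\partial\Omega\times\R,\qquad (u,u_t)|_{t=0}=(u_0,u_1),
\end{equation}
with complex valued data in $H^1_0(\Omega)\times L^2(\Omega)$ and energy $E_0=\frac12\int_\Omega(|\nabla u_0|^2+|u_1|^2)\,dx$. For $1\le j\le d$ and $\sigma\in\{0,1\}$, the face $\Gamma_j^\sigma=\{x\in\partial\Omega: x_j=\sigma L_j\}$ is observed during a measurable, possibly empty, set of times $A_j^\sigma\subset(0,\infty)$. We call $\F=\{A_j^\sigma\}$ a \emph{schedule} and write $A_j^\sigma(T)=A_j^\sigma\cap(0,T)$. The schedule is \emph{locally finite} if every $A_j^\sigma(T)$ is a finite union of open intervals.

\begin{definition}
The system \eqref{wave} is \emph{$\F$-observable in time $T$} if there is $c>0$ such that every solution satisfies
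\begin{equation}\label{obs}
\sum_{j=1}^d\sum_{\sigma=0}^1\int_{A_j^\sigma(T)}\int_{\Gamma_j^\sigma}|\partial_\nu u|^2\,d\mathcal H^{d-1}dt\ \ge\ cE_0 .
\end{equation}
The infimum of such $T$ is the \emph{optimal time} $T_{opt}\in(0,\infty]$.
\end{definition}

For $\Omega=(0,\pi)$, Agresti, Andreucci and Loreti \cite[Theorem 1.3 and Remark 1.6]{AAL} proved that a locally finite schedule gives \eqref{obs} exactly when $A_1^0(T)$ and $A_1^1(T)-\pi$ cover $\R/2\pi\Z$ up to a null set. For $d\ge2$ they obtained sufficient conditions by multipliers. We extend their equivalence to boxes of every dimension.

\subsection{Locally finite schedules}
Let $\Pi_j:\R\to\R/2L_j\Z$ be the quotient map. The speeds covered by the $j$-th pair of faces form the set
\begin{equation}\label{Vj}
V_j(T)=\Big\{v\in(0,1]:\ \Pi_j\big(vA_j^0(T)\big)\cup\Pi_j\big(vA_j^1(T)-L_j\big)\text{ has full measure}\Big\}.
\end{equation}
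Put $\T_j(v)=\inf\{T:v\in V_j(T)\}$, so that $\T_j(0)=\infty$, and let $\Sp=\{v\in[0,1]^d:|v|=1\}$.

\begin{theorem}\label{main}
Let $d\ge1$ and let $\F$ be locally finite. The system \eqref{wave} is $\F$-observable in time $T$ if and only if
\begin{equation}\label{cover}
\text{for every }v\in\Sp\text{ there is }j\text{ such that }v_j\in V_j(T).
\end{equation}
Consequently
\begin{equation}\label{Topt}
T_{opt}=\sup_{v\in\Sp}\ \min_{1\le j\le d}\T_j(v_j),
\end{equation}
and if $T_{opt}<\infty$ the system is $\F$-observable in time $T_{opt}$.
\end{theorem}

For $d=1$ we have $\Sp=\{1\}$, and we recover the theorem of \cite{AAL}. There the least total duration of observation is $2L_1$ \cite[Corollary 1.4]{AAL}. This fact has the following extension.

\begin{corollary}\label{total}
Let $\F$ be locally finite and $M_j=|A_j^0(T)|+|A_j^1(T)|$. If \eqref{obs} holds, then
\[
\sum_{j=1}^d\Big(\frac{2L_j}{M_j}\Big)^2\le1,\qquad \sum_{j=1}^dM_j\ge2\Big(\sum_{j=1}^dL_j^{2/3}\Big)^{3/2}.
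\]
Some schedule that uses one face at a time gives \eqref{obs} with $T=2(\sum_jL_j^{2/3})^{3/2}$.
\end{corollary}

\begin{remark}
Condition \eqref{cover} says that, in every direction, almost every billiard ray strikes a face while that face is observed. Its necessity follows from a wave packet argument of a classical kind \cite{Ral}. The closest sufficient condition is the time-dependent geometric control condition of Le Rousseau, Lebeau, Terpolilli and Tr\'elat \cite{LLTT}, which extends \cite{BLR}. It applies to general smooth domains and requires \emph{every} ray to meet the \emph{open} observation set. Theorem \ref{main} allows rays that strike the boundary only at switching instants. Such rays can exist for all times; see Remark \ref{question}.
\end{remark}

\begin{remark}
These borderline cases depend on the domain. A disc observed on its whole boundary is not exactly observable in time equal to its diameter \cite{AI}, although only the diametral rays are borderline. Burq and G\'erard \cite{BG} settled the borderline rays for fixed polygonal interior regions of a two-dimensional torus, without identifying the control time. For fixed faces of a box, Mehrenberger \cite{Meh} gave a Fourier series proof of observability, in a time that is not optimal. As in that work, we assign each mode to a pair of faces according to its direction.
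\end{remark}

\subsection{Exchange of opposite faces at a constant rate}
Let $T_0>0$ and take, for every $j$,
\begin{equation}\label{rate}
A_j^0=\bigcup_{l\ge0}\big(2lT_0,(2l+1)T_0\big),\qquad A_j^1=A_j^0+T_0 .
\end{equation}
For the unit square, the multiplier method gives observability when $T_0>\sqrt2$. It is asked in \cite[Section 6]{AAL} whether observability holds along some sequence $T_0\to0$. Define
\[
\mathcal R=\Big\{\sum_{j\in J}\frac{L_j^2}{n_j^2}:\ \emptyset\ne J\subset\{1,\dots,d\},\ n_j\in\N\text{ odd}\Big\},\qquad
\mathfrak d(T_0)=\inf_{y\in\mathcal R}\Big|\frac1{T_0}-\frac1{\sqrt y}\Big| .
\]

\begin{theorem}\label{resonance}
For the schedule \eqref{rate}, $T_{opt}<\infty$ if and only if $T_0^2\notin\mathcal R$. In that case $\mathfrak d(T_0)>0$ and
\begin{equation}\label{beat}
\frac1{\mathfrak d(T_0)}\le T_{opt}\le\frac3{\mathfrak d(T_0)} .
\end{equation}
\end{theorem}

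The one-dimensional formulas of \cite[Lemma 1.9 and Proposition 4.2]{AAL} show that neither constant can be improved for $d=1$.

\begin{theorem}\label{growth}
Let $\gamma_d=2(3/2)^d-3$. For the schedule \eqref{rate} there are $c,C,h_0>0$, depending only on $\Omega$, such that the following holds for $0<h<h_0$ and $K\ge1$:

$i)$ $T_{opt}\ge c\,T_0^{-\gamma_d}$ for every $T_0\in(h,2h)$;

$ii)$ $T_{opt}\le K\,T_0^{-\gamma_d}$ for all $T_0\in(h,2h)$ outside a set of measure at most $CK^{-(2/3)^d}h$.

\noindent In particular $0<\liminf_{T_0\to0}T_0^{\gamma_d}\,T_{opt}<\infty$.
\end{theorem}

\begin{remark}\label{question}
Since $\mathcal R$ is countable, the question of \cite{AAL} has a positive answer. For the unit cube the elements of $\mathcal R$ have odd denominators, so one may take $T_0=1/(2n)$, $n\in\N$. For these values, a ray parallel to an edge that strikes the boundary at integer times never meets the open observation set. Fast switching has a cost when $d\ge2$, because $\gamma_1=0$ while $\gamma_2=3/2$ and $\gamma_3=15/4$.
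\end{remark}

\subsection{Measurable schedules}
For $d\ge2$, local finiteness cannot be dropped from Theorem \ref{main}.

\begin{theorem}\label{measurable}
$i)$ For every measurable schedule, \eqref{obs} implies \eqref{cover}. If $d=1$ the two are equivalent.

$ii)$ Let $d\ge2$ and $|A_j^0(T)|+|A_j^1(T)|>2L_j$ for some $j$, which is the case under \eqref{cover}. Then the left side of \eqref{obs} vanishes only for $u=0$.

$iii)$ Let $d\ge2$ and $\Omega=(0,\pi)^d$. There are $T>0$ and a schedule of open sets, whose switching instants accumulate at only three points, such that \eqref{cover} holds and \eqref{obs} fails.
\end{theorem}

For interior observation from measurable space-time sets, Huang and Xiang \cite{HX} characterized observability on an interval, following work of Niu, Wang and Xiang on the circle. In smooth planar domains, Xiang \cite{X} and Niu and Xiang \cite{NX} found measurable interior sets that satisfy a ray condition and are not observable. As they do, we remove one small set at each scale. Their mechanism is cancellation between two branches of a wave. Ours is the fractional Talbot effect \cite{BK}.

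\medskip
\noindent\textbf{Overview.}
Section \ref{s:prelim} collects the tools. Section \ref{s:one} contains the main step, an estimate for the one-dimensional Klein--Gordon equation that is uniform in the mass. Theorem \ref{main}, Corollary \ref{total} and Theorem \ref{measurable} $i)$, $ii)$ are proved in Section \ref{s:multi}. Theorems \ref{resonance} and \ref{growth} are proved in Section \ref{s:dep}, and the counterexample is in Section \ref{s:counter}. By duality \cite{Lions}, \eqref{obs} is equivalent to exact controllability in $L^2(\Omega)\times H^{-1}(\Omega)$ with $L^2$ Dirichlet controls supported in $\bigcup_{j,\sigma}\Gamma_j^\sigma\times A_j^\sigma(T)$.

\section{Preliminary results}\label{s:prelim}

For $k\in\N^d$ set
\[
e_k=\prod_j\sqrt{\frac2{L_j}}\sin\frac{\pi k_jx_j}{L_j},\qquad \omega_k=\Big(\sum_j\frac{\pi^2k_j^2}{L_j^2}\Big)^{1/2},\qquad v_j(k)=\frac{\pi k_j}{L_j\omega_k}.
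\]
Then $v(k)\in\Sp$. Every solution has the form $u=\sum_k\omega_k^{-1}(c_k^+e^{i\omega_kt}+c_k^-e^{-i\omega_kt})e_k$, with $E_0=\sum_k(|c_k^+|^2+|c_k^-|^2)$. If $k'$ denotes the components of $k$ other than $k_j$, orthogonality gives
\begin{equation}\label{trace}
\int_{\Gamma_j^\sigma}|\partial_\nu u|^2=\frac2{L_j}\sum_{k'}\Big|\sum_{k_j}(-1)^{\sigma k_j}v_j(k)\big(c_k^+e^{i\omega_kt}+c_k^-e^{-i\omega_kt}\big)\Big|^2 .
\end{equation}
The map from the data to $\partial_\nu u\in L^2(\partial\Omega\times(0,T))$ is continuous \cite[Theorem 2.2]{AAL}. Hence \eqref{trace} extends from finite sums to all solutions, for almost every $t$.

We use Ingham's inequality \cite{Ing}: if the real numbers $\lambda_n$ are at mutual distance at least $\gamma>0$ and $I$ is an interval with $|I|>2\pi/\gamma$, then
\[
\sum|b_n|^2\le C(\gamma,|I|)\int_I\Big|\sum b_ne^{i\lambda_nt}\Big|^2dt .
\]

Our Fourier transform is $\hat f(\tau)=\int f(t)e^{-i\tau t}dt$, and $H^2$, $H^\infty$ are the Hardy spaces of the upper half-plane \cite{Gar}. The space $H^2$ consists of the transforms of the $L^2$ functions supported in $(-\infty,0]$, and it is stable under multiplication by $H^\infty$. The transform of a nonzero $L^2$ function supported in a half-line cannot vanish on a set of positive measure.

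\begin{lemma}\label{chirp}
Let $\mu$ be a finite real measure on $\R$ and $\alpha\in\R\setminus\{0\}$. If $\int e^{-i\alpha y^2+isy}d\mu(y)=0$ for all $s>0$, then $\mu=0$.
\end{lemma}

\begin{proof}
For $t\ne0$ the Schr\"odinger group acts on tempered distributions by
\[
S(t)f(x)=(4\pi it)^{-1/2}e^{ix^2/4t}\,\big(e^{iy^2/4t}f\big)^{\wedge}(x/2t).
\]
Take $t=-1/(4\alpha)$. Then $w=S(t)\mu$ is a bounded function that vanishes on a half-line. Since $\mu$ is real, $S(-2t)w=S(-t)\mu=\bar w$ vanishes on the same half-line. Thus both $w_1=e^{-iy^2/8t}w$ and $\hat w_1$ vanish on half-lines.

The same is true of $hw_1\in L^2$ and its transform whenever $\hat h\in C_c^\infty$. Hence $hw_1=0$ for all such $h$. This gives $w=0$ and $\mu=0$.
\end{proof}

\section{One dimensional case with a mass}\label{s:one}

Let $m>0$ and let $c=(c_n)_{n\in\Z\setminus\{0\}}$ belong to $\ell^2$. Put
\[
\lambda_n=\operatorname{sgn}(n)\sqrt{n^2+m^2},\qquad v_n=\frac n{\lambda_n},\qquad g_r(t)=\sum_n(-1)^{rn}v_nc_ne^{i\lambda_nt}\quad(r\in\Z).
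\]
Thus $g_r=w_x(r\pi,\cdot)$, where
\begin{equation}\label{KG}
w(x,t)=\sum_n\lambda_n^{-1}c_ne^{i\lambda_nt}\sin nx\qquad\text{solves}\qquad w_{tt}-w_{xx}+m^2w=0 .
\end{equation}
Let $A^0,A^1\subset\R$ be bounded and measurable, and let $A^r=A^{r\bmod2}$. Define $V$ as in \eqref{Vj}, with length $\pi$. In other words, $v\in(0,1]$ belongs to $V$ if and only if
\begin{equation}\label{rays}
\text{for a.e. }t\in\R\text{ there is }r\in\Z\text{ with }t+r\pi/v\in A^r .
\end{equation}
The observation and the distribution of the energy over speeds are
\[
\Ob=\int_{A^0}|g_0|^2dt+\int_{A^1}|g_1|^2dt,\qquad \En=\sum_n|c_n|^2\delta_{v_n}.
\]

\begin{theorem}\label{uniform}
Let $A^0,A^1$ be finite unions of bounded open intervals, let $[a,b]\subset V$ with $a<b$, and let $m_0>0$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $m\ge m_0$ and $c\in\ell^2$,
\[
\En([a,b])\le\varepsilon\|c\|^2+C_\varepsilon\Ob .
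\]
\end{theorem}

The endpoints $a,b$ are included in the estimate. This matters because the sets $\{v\in\Sp:v_j\in V_j(T)\}$ may cover $\Sp$ without their interiors doing so. We need five lemmas.

\begin{lemma}\label{schur}
If $|K_n(\tau)|\le K(1+|\tau-\lambda_n|)^{-2}$ for all $n$ and all $\tau$ in a measurable set $W$, then $\|\sum_nv_nc_nK_n\|_{L^2(W)}\le CK\|c\|$, with $C$ absolute.
\end{lemma}

\begin{proof}
By convexity,
\begin{equation}\label{gap}
\lambda_{n+1}-\lambda_n\ge v_n\qquad(n\ge1).
\end{equation}
So the sum of $v_n^2\le v_n$ over the $\lambda_n$ in a unit interval is at most $4$, and $\sum_nv_n^2(1+|\tau-\lambda_n|)^{-2}\le C$. By Cauchy--Schwarz, $|\sum v_nc_nK_n(\tau)|^2\le CK^2\sum|c_n|^2(1+|\tau-\lambda_n|)^{-2}$. It remains to integrate.
\end{proof}

Taking $K_n=\pm\hat\chi(\cdot-\lambda_n)$ with $\chi\in C_c^\infty$, we get $\|\chi g_r\|_{L^2}\le C_\chi\|c\|$, uniformly in $m$.

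\begin{lemma}\label{unique}
Let $m>0$ and let $A^0,A^1$ be measurable with $|A^0|+|A^1|>2\pi$. If $\Ob=0$, then $c=0$.
\end{lemma}

\begin{proof}
The $2\pi$-periodic function $\sum_r\mathbf 1_{A^r}(y+r\pi)$ has integral $|A^0|+|A^1|$ over a period. Hence there are $p<q$ such that $Y=(A^p-p\pi)\cap(A^q-q\pi)$ has positive measure.

The series \eqref{KG} converges uniformly on $\R^2$. The function $z(x,y)=w(x,x+y)$ solves $2z_{xy}-z_{xx}+m^2z=0$ and vanishes for $x\in\pi\Z$. Let $N_l(y)=\int_{p\pi}^{q\pi}x^lz(x,y)\,dx$ for $l\ge0$, and $N_{-1}=N_{-2}=0$. Integration by parts gives
\[
m^2N_l-2lN_{l-1}'-l(l-1)N_{l-2}=(q\pi)^lg_q(y+q\pi)-(p\pi)^lg_p(y+p\pi),
\]
first for finite sums and then, in distributions, for all $c$. In particular each $N_l$ belongs to $H^1_{loc}$.

The right side vanishes a.e. on $Y$, and the derivative of an $H^1_{loc}$ function vanishes a.e. on its zero set. By induction, $N_l=0$ a.e. on $Y$ for all $l$. So for some $y$ all the moments vanish, and $z(\cdot,y)=0$ on $[p\pi,q\pi]$.

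Finally, for finite sums the form $(|w_t|^2+|w_x|^2+m^2|w|^2)\,dx+2\operatorname{Re}(w_x\bar w_t)\,dt$ is closed and vanishes along the lines $x\in\pi\Z$. Its integral along the segment $t=x+y$, $p\pi<x<(p+1)\pi$, therefore equals its integral at a fixed time:
\[
\int_{p\pi}^{(p+1)\pi}\big(|z_x(x,y)|^2+m^2|z(x,y)|^2\big)dx=\pi\|c\|^2 .
\]
This identity extends to all $c$ by density, and it gives $c=0$.
\end{proof}

In the rest of the section we assume the hypotheses of Theorem \ref{uniform} and $\|c\|\le1$. Constants never depend on $m$ or $c$. For $|\tau|>m$ let
\[
\kappa(\tau)=\operatorname{sgn}(\tau)\sqrt{\tau^2-m^2},\qquad v(\tau)=\kappa(\tau)/\tau .
\]
Then $\kappa(\lambda_n)=n$ and $\kappa'=1/v$. Put $W_0=\{|\tau|>m: v(\tau)\ge a/2\}$, and fix $\chi\in C_c^\infty$ equal to $1$ on $[0,8\pi/a]$.

\begin{lemma}\label{window}
If $S\subset\R$, $D>0$ and $S_D:=\{\tau:\dist(\tau,S)<D\}\subset W_0$, then
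\[
\sum_{\lambda_n\in S}|c_n|^2\le C\int_{S_D}|\widehat{\chi g_0}|^2d\tau+CD^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\theta=(1-\dist(\cdot,S)/D)_+$ and $h(t)=\sum\theta(\lambda_n)v_nc_ne^{i\lambda_nt}$. By \eqref{gap}, the $\lambda_n\in W_0$ are at mutual distance at least $a/2$. Ingham's inequality bounds the left side by $C\|\widehat{\chi h}\|_{L^2}^2$. Moreover
\[
\widehat{\chi h}(\tau)-\theta(\tau)\widehat{\chi g_0}(\tau)=\sum_nv_nc_n\big(\theta(\lambda_n)-\theta(\tau)\big)\hat\chi(\tau-\lambda_n)
\]
has $L^2$ norm at most $C/D$, by Lemma \ref{schur}.
\end{proof}

We now follow one ray. Fix $v_*\in[a,b]$ and $t\in\R$, and put $\ell=\pi/v_*$ and $t_r=t+r\ell$. Choose $\delta>0$ so that, for every $r$, each of the intervals $(t_r-\delta,t_r)$ and $(t_r,t_r+\delta)$ is either contained in $A^r$ or disjoint from it. Let
\[
P_-=\{r:(t_r-\delta,t_r)\subset A^r\},\qquad P_+=\{r:(t_r,t_r+\delta)\subset A^r\}.
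\]
Both sets are finite, and they are nonempty by \eqref{rays}.

\begin{lemma}\label{order}
$i)$ There is a finite set $Z\subset[a,b]$, containing $a,b$ and independent of $t$, such that $P_-\cap P_+\ne\emptyset$ if $v_*\notin Z$.

$ii)$ If $v_*>a$, there are $p\in P_-$ and $q\in P_+$ with $p\le q$.

$iii)$ If $v_*<b$, there are $p\in P_-$ and $q\in P_+$ with $p\ge q$.
\end{lemma}

\begin{proof}
$i)$ Suppose $P_-\cap P_+=\emptyset$, and take $p\in P_-$, $q\in P_+$. Then $t_p,t_q$ are distinct points of the finite set $\partial A^0\cup\partial A^1$, and $v_*=\pi|q-p|/|t_q-t_p|$. Only finitely many such numbers are at most $1$.

$ii)$ Suppose not. Then $z=\max P_++\frac12$ is less than $\min P_-$. For small $\varepsilon>0$ and $|s|<\varepsilon/2$, consider the progression $t_r+\varepsilon(r-z)+s$, of step $\ell+\varepsilon$. Only the $r$ in a fixed finite set can give points of $A^r$, and for these $r$ the displacement from $t_r$ is less than $\delta$.

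If $r>z$, the displacement is positive and $r\notin P_+$. If $r<z$, it is negative and $r\notin P_-$. So no term lies in the corresponding $A^r$, and \eqref{rays} fails at the speed $\pi/(\ell+\varepsilon)\in[a,b]$. This is a contradiction.

$iii)$ Argue in the same way with $z=\max P_-+\frac12$ and $t_r-\varepsilon(r-z)+s$.
\end{proof}

Given $\zeta\in C_c^\infty(-\delta,\delta)$, let $f_r(s)=\zeta(s)g_r(t_r+s)$ and $F_r=\hat f_r$. By a partition of unity, $\chi$ is a finite sum of functions $\zeta(\cdot-t)$ of this kind. Lemma \ref{window} then gives
\begin{equation}\label{local}
\sum_{\lambda_n\in S}|c_n|^2\le C\sum_{(t,\zeta)}\int_{S_D}|F_0|^2d\tau+CD^{-2},
\end{equation}
where the finite family of pairs $(t,\zeta)$ depends on $v_*$, but not on $m,c,S,D$. For measurable $W\subset W_0$ put
\[
e(W)=\sup_{\tau\in W}\big(|v(\tau)-v_*|+|\tau|^{-1}\big),
\]
and introduce the phase
\[
\varphi(\tau)=\pi\kappa(\tau)-\ell\tau,\qquad \varphi'(\tau)=\frac\pi{v(\tau)}-\frac\pi{v_*}.
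\]

The next lemma turns observation on two half-neighbourhoods into a linear condition on the positive density $|F_0|^2$. The use of $H^\infty$ multipliers is in the spirit of the Toeplitz operator approach to exponential bases \cite{HNP}.

\begin{lemma}\label{hardy}
If $P_-\cap P_+\neq\emptyset$, then
\begin{equation}\label{K0}
\int_W|F_0|^2d\tau\le C\big(e(W)^2+\Ob\big).
\end{equation}
If $p\in P_-$, $q\in P_+$ and $\psi\in H^\infty$, then
\begin{equation}\label{K1}
\Big|\int_W\psi\,e^{-i(q-p)\varphi}|F_0|^2d\tau\Big|\le C\|\psi\|_\infty\big(e(W)+\Ob^{1/2}\big)+C\|\psi\|_{L^\infty(\R\setminus W)} .
\end{equation}
The constants do not depend on $W$ or $\psi$.
\end{lemma}

\begin{proof}
We have $F_r(\tau)=\sum_nv_nc_ne^{i\lambda_nt}e^{-ir\varphi(\lambda_n)}\hat\zeta(\tau-\lambda_n)$, and these functions are bounded in $L^2$. There is $\gamma=\gamma(a)>0$ such that $m\le(1-2\gamma)|\tau|$ on $W_0$.

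Let $\tau\in W$. If $|\lambda_n-\tau|\le\gamma|\tau|$, then between $\tau$ and $\lambda_n$ we have $|\kappa|\ge\gamma|\tau|$ and $|\varphi''|=\pi m^2/|\kappa|^3\le C/|\tau|$. Taylor's formula gives
\[
|e^{-ir\varphi(\lambda_n)}-e^{-ir\varphi(\tau)}|\le C_r\,e(W)(1+|\tau-\lambda_n|)^2 .
\]
If $|\lambda_n-\tau|>\gamma|\tau|$, this bound holds because the left side is at most $2$. By Lemma \ref{schur},
\begin{equation}\label{transfer}
\|F_r-e^{-ir\varphi}F_0\|_{L^2(W)}\le C_r\,e(W).
\end{equation}
If $r\in P_-\cap P_+$, then $\|F_r\|_{L^2}^2\le C\Ob$, and \eqref{K0} follows.

If $p\in P_-$ and $q\in P_+$, the functions $f_p\mathbf 1_{s<0}$ and $f_q\mathbf 1_{s>0}$ have norm at most $C\Ob^{1/2}$. So $F_q$ is within $C\Ob^{1/2}$ of $H^2$, and $F_p$ is within the same distance of $(H^2)^\perp$. Hence
\[
\Big|\int_\R\psi F_q\overline{F_p}\,d\tau\Big|\le C\|\psi\|_\infty\Ob^{1/2}.
\]
The part of this integral over $\R\setminus W$ is at most $C\|\psi\|_{L^\infty(\R\setminus W)}$. On $W$ we apply \eqref{transfer} with $r=p$ and $r=q$, and obtain \eqref{K1}.
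\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
If the statement is false, there is a sequence of pairs $(m,c)$ with $m\ge m_0$, $\|c\|=1$, $\Ob\to0$ and $\En([a,b])>\varepsilon$. We omit its index, and $\limsup$ always refers to this sequence. After extraction, $m$ converges in $[m_0,\infty]$, $c$ converges weakly in $\ell^2$, and $\En$ converges weakly to a measure $\En_\infty$ on $[0,1]$.

We will show that $\En([a,b])\to0$. Most of the work goes into the property
\begin{equation}\label{noatom}
\lim_{\eta\to0}\ \limsup\ \En\big([a,b]\cap(v_*-\eta,v_*+\eta)\big)=0
\end{equation}
at the points $v_*\in Z$.

\medskip
\textbf{Step 1.} \emph{If $b=1$, then \eqref{noatom} holds at $v_*=1$.}
Let $K\ge2$ and $W=\{|\tau|\ge\sqrt K\,m\}$, so that $e(W)\le CK^{-1/2}$. We claim that, for each pair $(t,\zeta)$,
\begin{equation}\label{fast}
\limsup\int_{|\tau|\ge Km}|F_0|^2d\tau\le CK^{-1/2}.
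\end{equation}
Take $p\le q$ from Lemma \ref{order} $ii)$. If $p=q$, use \eqref{K0}.

Let $r=q-p>0$. The map $\tau=\frac m2(z+1/z)$ sends $\{|z|>1,\ \operatorname{Im}z>0\}$ conformally onto the upper half-plane. For real $|z|>1$ we have $\kappa=\frac m2(z-1/z)$, so $\varphi=-\pi m/z$. This formula extends $\varphi$ analytically with $\operatorname{Im}\varphi>0$. Hence
\[
\psi(\tau)=e^{ir\varphi(\tau)}\frac\tau{\tau+iKm}
\]
belongs to $H^\infty$, with $\|\psi\|_\infty\le1$ and $|\psi|\le K^{-1/2}$ on $\R\setminus W$. On $W$ the real part of $\psi e^{-ir\varphi}$ is $\tau^2/(\tau^2+K^2m^2)$. It is positive, and it is at least $\frac12$ for $|\tau|\ge Km$. So \eqref{K1} gives \eqref{fast}.

Now use \eqref{local} with $S=\{|\tau|\ge2Km\}$ and $D=Km$. The condition $\lambda_n\in S$ means $v_n^2\ge1-(2K)^{-2}$. Letting $K\to\infty$ proves \eqref{noatom}.

\medskip
\textbf{Step 2.} \emph{Bounded masses.}
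Suppose that $m$ has a finite limit. Since $|\lambda_n|\ge|n|$, the $g_r$ converge in distributions to the functions associated with the limits of $m$ and $c$. The limit pair therefore has zero observation. As $a\in V$ and $a<1$, we have $|A^0|+|A^1|\ge2\pi/a>2\pi$. By Lemma \ref{unique}, $c\to0$ weakly.

For each $\eta>0$, the indices with $v_n\le1-\eta$ stay bounded, so $\En([0,1-\eta])\to0$. Together with Step 1 when $b=1$, this gives $\En([a,b])\to0$. From now on we assume that $m\to\infty$.

\medskip
\textbf{Step 3.} \emph{We have $\En_\infty([a,b]\setminus Z)=0$.}
Let $v_*\in[a,b]\setminus Z$ and let $\eta$ be small. Take $S=\{|v(\tau)-v_*|\le\eta\}$, $W=\{|v(\tau)-v_*|\le2\eta\}$ and $D=\sqrt m$. Since $v(\tau)$ is a fixed function of $\tau/m$, we have $S_D\subset W$ for large $m$. By \eqref{local} and \eqref{K0},
\[
\En_\infty\big((v_*-\eta,v_*+\eta)\big)\le C(v_*)\,\eta^2 .
\]
Thus the distribution function of $\En_\infty$ has derivative zero at every point of the open set $[a,b]\setminus Z$. It is constant on each component of that set.

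\medskip
\textbf{Step 4.} \emph{Property \eqref{noatom} holds at every $v_*\in Z$ with $v_*<1$.}
Replacing $c_n$ by $\overline{c_{-n}}$ conjugates each $g_r$, so it suffices to treat the indices $n>0$. Let $y_*=(1-v_*^2)^{-1/2}$ and $\tau_*=my_*$. For $\tau>m$ we have
\[
\varphi(\tau)=m\Phi(\tau/m),\qquad\Phi(y)=\pi\sqrt{y^2-1}-\ell y,\qquad \Phi'(y_*)=0,\quad\Phi''(y_*)<0 .
\]
Let $\varsigma\in\{-1,1\}$ be any sign such that $v_*+\varsigma\eta\in[a,b]$ for small $\eta>0$. Write $\xi=\varsigma(\tau-\tau_*)$. It is enough to prove that, for each $(t,\zeta)$ and all small $\eta$,
\begin{equation}\label{side}
\limsup\int_{-\sqrt m\le\xi\le2\eta m}|F_0|^2d\tau\le C\eta .
\end{equation}
Indeed, \eqref{noatom} then follows from \eqref{local} with $S=\{0\le\xi\le\eta m\}$ and $D=\sqrt m$.

By Lemma \ref{order} $ii)$ or $iii)$, there are $p\in P_-$ and $q\in P_+$ such that $r=q-p$ satisfies $\varsigma r\le0$. If $r=0$, then \eqref{K0} gives \eqref{side}. Let $r\ne0$. For small $\eta$ and some $c_1>0$ we then have
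\begin{equation}\label{sign}
r\varphi'(\tau)\ge c_1\xi/m\qquad\text{for }0\le\xi\le8\eta m .
\end{equation}

\emph{(a) The range $|\xi|\le R\sqrt m$.} Push the measure $|F_0|^2d\tau$ forward by $y=(\tau-\tau_*)/\sqrt m$. Let $\mu$ be a vague limit of these measures along a subsequence. It is finite and positive. Locally uniformly in $y$,
\[
r\big(\varphi(\tau)-\varphi(\tau_*)\big)\to\alpha y^2,\qquad \alpha=r\Phi''(y_*)/2\neq0 .
\]
For $h\in C_c^\infty(0,\infty)$, the function $\Psi(y)=\int h(s)e^{isy}ds$ belongs to $H^\infty$ and tends to zero at infinity. Apply \eqref{K1} with $\psi(\tau)=\Psi((\tau-\tau_*)/\sqrt m)$ and $W=\{|\xi|\le m^{3/4}\}$. The right side tends to zero, so $\int\Psi(y)e^{-i\alpha y^2}d\mu=0$. Since $h$ is arbitrary, Lemma \ref{chirp} gives $\mu=0$. Therefore
\begin{equation}\label{inner}
\int_{|\xi|\le R\sqrt m}|F_0|^2d\tau\to0\qquad\text{for every }R .
\end{equation}

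\emph{(b) The remaining range.} Choose $0\le\beta\in C_c^\infty(\frac12,2)$ with $\sum_{\rho\in2^{\Z}}\beta(x/\rho)=1$ for $x>0$. Given $R\ge1$, let $B(\tau)$ be the sum of $\beta(\xi/\rho)$ over the $\rho\in2^{\Z}\cap[R\sqrt m,4\eta m]$. Then $0\le B\le1$, $B=1$ for $2R\sqrt m\le\xi\le2\eta m$, and $B$ is supported in $W=\{0\le\xi\le8\eta m\}$.

For such $\rho$ let $b_\rho=\beta(\xi/\rho)e^{ir\varphi}$. Then
\[
\hat b_\rho(s)=\rho\int\beta(x)e^{i\Theta(x)}dx,\qquad\Theta(x)=r\varphi(\tau_*+\varsigma\rho x)-s(\tau_*+\varsigma\rho x).
\]
Let $s\le0$. On the support of $\beta$, \eqref{sign} gives $|\Theta'|\ge c_2(\rho^2/m+\rho|s|)$, while $|\Theta''|+|\Theta'''|\le C\rho^2/m$. Two integrations by parts yield
\[
|\hat b_\rho(s)|\le C\rho\,(\rho^2/m+\rho|s|)^{-2},\qquad\text{hence}\qquad\int_{-\infty}^0|\hat b_\rho(s)|\,ds\le Cm\rho^{-2}.
\]
The sum of the last bounds over $\rho$ is at most $CR^{-2}$. So the function
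\[
\psi(\tau)=\frac1{2\pi}\sum_\rho\int_0^\infty\hat b_\rho(s)e^{is\tau}ds
\]
belongs to $H^\infty$ and satisfies $|\psi-Be^{ir\varphi}|\le CR^{-2}$ on $\R$. By \eqref{K1},
\[
\limsup\int B|F_0|^2d\tau\le C(\eta+R^{-2}).
\]
We add \eqref{inner}, with $2R$ in place of $R$, and let $R\to\infty$. This proves \eqref{side}.

\medskip
\textbf{Step 5.} The closed set $\{v\in[a,b]:\dist(v,Z)\ge\eta\}$ is $\En_\infty$-null by Step 3, so its $\En$-measure tends to zero. By Steps 1 and 4, \eqref{noatom} holds at each of the finitely many points of $Z$. Letting $\eta\to0$, we get $\En([a,b])\to0$, a contradiction.
\end{proof}

\section{Multidimensional case}\label{s:multi}

\begin{proof}[Proof of Theorem \ref{measurable} $i)$ and $ii)$]
$i)$ Suppose that $v\in\Sp$ and $v_j\notin V_j(T)$ for all $j$. Choose a sequence $K\in\N^d$ with all components tending to infinity and $v(K)\to v$. Fix trigonometric polynomials $P_j(y)=\sum_np_{j,n}e^{i\pi ny/L_j}$ with $\sum_n|p_{j,n}|^2=1$. Set $c^-=0$ and $c^+_{K+n}=\prod_jp_{j,n_j}$, so that $E_0=1$.

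For fixed $n\in\Z^d$ we have $\omega_{K+n}-\omega_K\to\sum_j\pi v_jn_j/L_j$. By \eqref{trace}, the left side of \eqref{obs} tends to
\[
\sum_j\frac{2v_j^2}{L_j}\sum_\sigma\int_{A_j^\sigma(T)}|P_j(v_jt-\sigma L_j)|^2dt .
\]
The $j$-th term is zero if $v_j=0$. Otherwise it is the integral of $|P_j|^2$ over a period, against a bounded weight that vanishes on a set of positive measure. By the density of trigonometric polynomials, each term can be made arbitrarily small. So \eqref{obs} fails.

If $d=1$, the inner sums in \eqref{trace} are $g(t)$ and $g(t-L_1)$ for a single $2L_1$-periodic function $g$. Then \eqref{cover} and Parseval's identity give \eqref{obs}, as in \cite{AAL}.

$ii)$ After a dilation of space and time, $L_j=\pi$. For fixed $k'$, the inner sums in \eqref{trace} are the functions $g_\sigma$ of Section \ref{s:one}, with
\begin{equation}\label{mass}
c_{\pm k_j}=c_k^\pm,\qquad m^2=\sum_{l\ne j}\frac{\pi^2k_l^2}{L_l^2}\ \ge\ m_0^2:=\sum_{l\ne j}\frac{\pi^2}{L_l^2}>0 .
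\end{equation}
Lemma \ref{unique} applies to each $k'$, so zero observation forces $u=0$. Finally, \eqref{cover} at $v=(d^{-1/2},\dots,d^{-1/2})$ gives $|A_j^0(T)|+|A_j^1(T)|\ge2L_j\sqrt d$ for some $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Necessity and the case $d=1$ have just been proved. Let $d\ge2$ and assume \eqref{cover}.

The endpoints of the arcs in \eqref{Vj} depend affinely on $v$, and their order changes at only finitely many $v\in[0,1]$. So the uncovered measure is a continuous, piecewise affine function of $v\in[0,1]$, positive at $v=0$. Its zero set $V_j(T)$ is a finite union of points and nondegenerate compact intervals. Let $V_j'$ be the union of these intervals.

The set of $v\in\Sp$ with $v_j\notin V_j'$ for all $j$ is relatively open. By \eqref{cover}, it lies in finitely many sections $\{v_j=\text{const}\}$. These are nowhere dense in $\Sp$ because $d\ge2$, so the set is empty. In particular, every $k\in\N^d$ has $v_j(k)\in V_j'$ for some $j$.

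Let $[a,b]$ be one of the intervals of $V_j'$. Apply Theorem \ref{uniform} with the identification \eqref{mass}, and sum over $k'$. If $Q$ denotes the left side of \eqref{obs}, we obtain
\[
\sum_{k:\ v_j(k)\in[a,b]}\big(|c_k^+|^2+|c_k^-|^2\big)\le\varepsilon E_0+C_\varepsilon Q .
\]
Let $N$ be the total number of intervals. Summing over them gives $E_0\le N\varepsilon E_0+C'_\varepsilon Q$, and the choice $\varepsilon=1/(2N)$ proves \eqref{obs}.

The uncovered measure is also continuous and nonincreasing in $T$. Hence $v\in V_j(T)$ exactly when $T\ge\T_j(v)$. So \eqref{cover} holds exactly when $T$ is at least the right side of \eqref{Topt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{total}]
Condition \eqref{cover} at the coordinate vectors gives $M_j>0$. Let $w_j=2L_j/M_j$. Every element of $V_j(T)$ is at least $w_j$. If $|w|>1$, then $v=w/|w|$ violates \eqref{cover}. So $|w|\le1$, and H\"older's inequality gives
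\[
\sum_j(2L_j)^{2/3}=\sum_jw_j^{2/3}M_j^{2/3}\le\Big(\sum_jM_j\Big)^{2/3}.
\]
Conversely, observe $\Gamma_1^0,\dots,\Gamma_d^0$ during consecutive intervals of lengths $M_j=2L_j^{2/3}(\sum_lL_l^{2/3})^{1/2}$. Then $V_j(T)=[w_j,1]$ and $|w|=1$. No unit vector has $0\le v_j<w_j$ for all $j$, so \eqref{cover} holds.
\end{proof}

\section{Dependence of $T_{opt}$ on the switching time}\label{s:dep}

In this section the schedule is \eqref{rate}. Let $\epsilon_j(0)=0$ and
\[
\epsilon_j(v)=\min_{n\in\N\text{ odd}}\Big|\frac1{T_0}-\frac{nv}{L_j}\Big|\qquad(0<v\le1).
\]
Since $\epsilon_j(v)\le v/L_j$, this function is continuous on $[0,1]$.

\begin{lemma}\label{onedim}
With the convention $1/0=\infty$, we have $1/\epsilon_j(v)\le\T_j(v)\le3/\epsilon_j(v)$.
\end{lemma}

\begin{proof}
Let $v>0$ and $\ell=L_j/v$. Let $\delta=\ell\epsilon_j(v)\in[0,1]$ be the distance from $\ell/T_0$ to the odd integers. We use the description \eqref{rays} of the covering.

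The time $t_r=t+r\ell$ belongs to $A_j^{r\bmod2}$ exactly when $t_r>0$ and $\theta_r:=t_r/T_0-r$ lies in $(0,1)$ modulo $2$. Modulo $2$, the increment $\theta_{r+1}-\theta_r$ is a constant, equal to $\delta$ or $-\delta$. We discard the countably many $t$ for which some $\theta_r$ is an integer.

Let $\delta>0$ and $M=\lceil1/\delta\rceil$. If $M+1$ consecutive $\theta_r$ were all in $(1,2)$ modulo $2$, their representatives in $(1,2)$ would form a progression of step $\pm\delta$. This is impossible because $M\delta\ge1$. Hence $\T_j(v)\le(M+1)\ell\le3\ell/\delta$.

For the lower bound, suppose first that the increment is $\delta$. Take $r_0=1$ and $t_{r_0}$ small and positive, so that $\theta_{r_0}$ is just above $1$ modulo $2$. If the increment is $-\delta$, take $r_0=0$ and $t_{r_0}$ small and negative, so that $\theta_{r_0}$ is just below $2$. In both cases $\theta_{r_0},\dots,\theta_{r_0+M-1}$ lie in $(1,2)$ modulo $2$, because $(M-1)\delta<1$. The earlier times are negative. These rays are thus unobserved before time $t_{r_0}+M\ell$, and $\T_j(v)\ge M\ell\ge\ell/\delta$.

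If $\delta=0$, the last argument works for every $M$, and $\T_j(v)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{resonance}]
Let $\epsilon=\min_{v\in\Sp}\max_j\epsilon_j(v_j)$. By \eqref{Topt} and Lemma \ref{onedim}, $1/\epsilon\le T_{opt}\le3/\epsilon$.

Let $y=\sum_{j\in J}L_j^2/n_j^2\in\mathcal R$. Put $v_j=L_j/(n_j\sqrt y)$ for $j\in J$, and $v_j=0$ otherwise. Then $v\in\Sp$ and $\epsilon_j(v_j)\le|1/T_0-1/\sqrt y|$ for all $j$. Hence $\epsilon\le\mathfrak d(T_0)$.

Conversely, let $v$ attain the minimum $\epsilon$, and let $J=\{j:v_j>0\}$. For $j\in J$ choose an odd $n_j$ such that $s_j=n_jv_j/L_j$ satisfies $|s_j-1/T_0|\le\epsilon$. Put $y=\sum_{j\in J}L_j^2/n_j^2$. Since $\sum_{j\in J}s_j^2L_j^2/n_j^2=1$, the number $1/y$ is a weighted mean of the $s_j^2$. Therefore $|1/\sqrt y-1/T_0|\le\epsilon$.

It follows that $\epsilon=\mathfrak d(T_0)$ and that the infimum defining $\mathfrak d(T_0)$ is attained. In particular, it vanishes exactly when $T_0^2\in\mathcal R$.
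\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
Let $x=T_0^2$ and $D=\dist(x,\mathcal R)$. We approximate $x$ by the greedy algorithm. Given $y>0$, the least odd $n\in\N$ with $L_j^2/n^2\le y$ satisfies $n<L_j/\sqrt y+2$. Hence
\[
0\le y-L_j^2/n^2\le4y^{3/2}/L_j .
\]
Starting from $y=x$, apply this to the successive remainders for $j=1,\dots,d$, and stop if a remainder is zero. We get
\begin{equation}\label{greedy}
D\le Cx^{(3/2)^d}.
\end{equation}
In particular $D\le x/2$ for small $T_0$. The function $y^{-1/2}$ is monotone, and its derivative has size comparable to $x^{-3/2}$ on $[x/2,2x]$. So $\mathfrak d(T_0)$ is comparable to $D/T_0^3$, and Theorem \ref{resonance} gives
\begin{equation}\label{compare}
cT_0^3/D\le T_{opt}\le CT_0^3/D .
\end{equation}
Together with \eqref{greedy}, this proves $i)$.

For $J\subset\{1,\dots,d\}$, let $\mathcal R_J$ be the sum over $j\in J$ of the sets $\{0\}\cup\{L_j^2/n^2:n\text{ odd}\}$, with $\mathcal R_\emptyset=\{0\}$. We claim that
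\begin{equation}\label{nbhd}
\big|\{y:\dist(y,\mathcal R_J)\le\varepsilon\}\big|\le C\varepsilon^{(2/3)^{|J|}}\qquad(0<\varepsilon\le1).
\end{equation}
This is clear for $J=\emptyset$. For $J\neq\emptyset$ and $N\ge1$,
\[
\mathcal R_J\subset[0,CN^{-2}]\ \cup\ \bigcup_{j\in J}\ \bigcup_{n\le N}\big(L_j^2/n^2+\mathcal R_{J\setminus\{j\}}\big).
\]
By induction, the measure in \eqref{nbhd} is at most $C(N^{-2}+\varepsilon+N\varepsilon^\alpha)$, where $\alpha=(2/3)^{|J|-1}$. The choice $N=\varepsilon^{-\alpha/3}$ proves the claim.

If $T_0\in(h,2h)$ and $T_{opt}>KT_0^{-\gamma_d}$, then \eqref{compare} gives $D\le CK^{-1}h^{2(3/2)^d}$. By \eqref{nbhd}, the corresponding $x$ lie in a set of measure at most $CK^{-(2/3)^d}h^2$. The change of variable $x=T_0^2$ gives $ii)$.
\end{proof}

\section{A counterexample with infinitely many switches}\label{s:counter}

Let $U$ be the Fourier multiplier $e^{i\pi\xi^2/2}$, and let
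\[
G_0=2\pi\Z+[-\tfrac12,\tfrac12],\qquad G_1=\pi\Z+[-\tfrac12,\tfrac12],\qquad G_2=G_0+\pi .
\]
If $x_r\in G_r$, then $x_0+x_2-2x_1$ is within $2$ of an odd multiple of $\pi$. Hence
\begin{equation}\label{noAP}
x_0+x_2\ne2x_1\qquad\text{whenever }x_r\in G_r,\ r=0,1,2 .
\end{equation}
So no straight line passes through three equally spaced gratings with slits $G_0,G_1,G_2$. A dispersing wave can pass through them with arbitrarily small loss.

\begin{lemma}\label{talbot}
For every $\varepsilon>0$ there are $M>0$ and $f$, with $\|f\|_{L^2}=1$ and $\hat f\in C_c^\infty$, such that the integral of $|U^rf|^2$ outside $G_r\cap[-M,M]$ is less than $\varepsilon$ for $r=0,1,2$.
\end{lemma}

\begin{proof}
Let $P\ne0$ be smooth, $2\pi$-periodic and supported in $G_0$. For $n\in\Z$ we have $e^{i\pi n^2/2}=\frac{1+i}2+\frac{1-i}2(-1)^n$. This gives the Talbot identities
\[
UP=\tfrac{1+i}2P+\tfrac{1-i}2P(\cdot+\pi),\qquad U^2P=P(\cdot+\pi).
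\]
So $U^rP$ is supported in $G_r$.

Let $\theta_\eta(x)=\eta^{1/2}e^{-\eta^2x^2}$. As $\eta\to0$, the norm $\|\theta_\eta P\|_{L^2}$ has a positive limit. Moreover $U^r(\theta_\eta P)-\theta_\eta U^rP\to0$ in $L^2$. Indeed, this holds for each $e^{inx}$ in place of $P$ by Plancherel's theorem, and the Fourier coefficients of $P$ are summable. Take $\eta$ small, approximate $\theta_\eta P$ in $L^2$ by a function with transform in $C_c^\infty$, normalize, and then take $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{measurable} $iii)$]
\textbf{Step 1.} \emph{The schedule.}
Let $\ell=2\sqrt2\,\pi$ and $I=(\ell/4,15\ell/4)$. For $l\in\N$ let $y_l=10^{-l}$, and let $f_l,M_l$ be given by Lemma \ref{talbot} with $\varepsilon=1/l$. Let $h_l=N_l^{-1/2}$, where the integer $N_l$ is chosen in Step 3 and is so large that $\sqrt2\,h_lM_l\le y_l/10$. Put
\[
B_l=\bigcup_{r=0}^2\Big((r+1)\ell+y_l+\sqrt2\,h_l\big(G_r\cap[-M_l,M_l]\big)\Big),\qquad B=\bigcup_lB_l .
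\]
Define
\[
A_1^0=I\setminus\big(B\cup\{\ell,2\ell,3\ell\}\big),\qquad A_2^0=(0,9\ell/10),\qquad A_j^0=(0,T)\quad(j\ge3),
\]
with $T\ge4\ell$, and let all $A_j^1$ be empty. These sets are open, and their boundary points accumulate only at $\ell,2\ell,3\ell$.

\medskip
\textbf{Step 2.} \emph{Condition \eqref{cover} holds.}
Suppose that $B$ contains a three-term arithmetic progression of step at least $2\pi$. Its terms must be $(r+1)\ell+z_r$, $r=0,1,2$, where $z_0+z_2=2z_1$ and $0.9\,y_{l_r}\le z_r\le1.1\,y_{l_r}$ for some indices $l_r$.

Let $y=\max_ry_{l_r}$. Each $z_r/y$ lies in $(0,0.11]$ or in $[0.9,1.1]$, and at least one lies in the second interval. The relation $z_0+z_2=2z_1$ forces all three to lie there. So $l_0=l_1=l_2$, which contradicts \eqref{noAP}.

If $6\pi/|I|\le v\le1$, almost every progression $t+(2\pi/v)\Z$ has three consecutive terms in $I$, and hence one in $A_1^0$. Thus $V_j(T)\supset[w_j,1]$, where
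\[
w_1^2=\frac{18}{49},\qquad w_2^2=\frac{50}{81},\qquad w_j=\frac{2\pi}T\quad(j\ge3).
\]
Since $\frac{18}{49}+\frac{50}{81}<1$, we can fix $T$ so that $|w|<1$. Then \eqref{cover} holds.

\medskip
\textbf{Step 3.} \emph{Inequality \eqref{obs} fails.}
Fix $l$, and write $f=f_l$, $M=M_l$, $N=N_l$, $h=h_l$ and $s=t-\ell-y_l$. For $t\in A_2^0$, the variable $s/\sqrt2$ ranges over an interval shorter than $2\pi$. So there is a trigonometric polynomial $p(y)=\sum p_ne^{iny}$ with
\[
\sum|p_n|^2=1,\qquad \int_{A_2^0}|p(s/\sqrt2)|^2dt<1/l .
\]
For $k=(N+n_1,N+n_2,1,\dots,1)$ let
\[
c_k^+=(h/2\pi)^{1/2}\hat f(hn_1)\,p_{n_2}\,e^{-i\omega_k(\ell+y_l)},
\]
and let all other coefficients vanish. As $N\to\infty$, we have $E_0\to1$.

With $\xi=hn_1$, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{aligned}
\omega_k&=h^{-2}\sqrt{(1+h\xi)^2+(1+h^2n_2)^2+(d-2)h^4}\\
&=\sqrt2N+\frac{n_1+n_2}{\sqrt2}+\frac{\pi\xi^2}{2\ell}+O(h).
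\end{aligned}
\end{equation}
For bounded $\xi$ and $n_2$, all $\xi$-derivatives of the remainder are also $O(h)$. We estimate each face by \eqref{trace}.

For $j\ge3$ only $k_j=1$ occurs, and the contribution is $O(N^{-2})$. For $j=2$ and fixed $n_1$, the inner sum has modulus
\[
(h/2\pi)^{1/2}|\hat f(hn_1)|\,\big(2^{-1/2}|p(s/\sqrt2)|+O(h)\big).
\]
So this face contributes at most $C/l$ for large $N$.

For $j=1$ and fixed $n_2$, the Poisson summation formula shows that the inner sum has modulus
\[
|p_{n_2}|\Big(\frac h{2\pi}\Big)^{1/2}\Big|\sum_{n_1}a_N(hn_1,s)e^{in_1s/\sqrt2}\Big|
=|p_{n_2}|\Big(\frac{2\pi}h\Big)^{1/2}\Big|\sum_{r\in\Z}\check a_N\Big(\frac{s-r\ell}{\sqrt2\,h},s\Big)\Big| .
\]
Here $\check a_N$ is the inverse Fourier transform in $\xi$. By \eqref{taylor}, the amplitudes $a_N(\xi,s)$ have a fixed compact support in $\xi$ and converge to $2^{-1/2}\hat f(\xi)e^{i\pi\xi^2s/2\ell}$, with all $\xi$-derivatives, uniformly for bounded $s$. In particular, the $\check a_N(\cdot,s)$ are bounded in the Schwartz class.

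Hence, on $I$, the sum concentrates at the three points $s=r\ell$, $r=0,1,2$. Near each of them substitute $x=(s-r\ell)/(\sqrt2\,h)$. By dominated convergence, the integral of the squared modulus over $I\setminus B_l$ tends to
\[
\sqrt2\,\pi\,|p_{n_2}|^2\sum_{r=0}^2\int_{\R\setminus(G_r\cap[-M,M])}|U^rf|^2dx\ \le\ C|p_{n_2}|^2/l .
\]
We have $A_1^0\subset I\setminus B_l$, whatever the other integers $N_{l'}$ are. So we can fix $N_l$ such that $E_0\ge\frac12$ and the left side of \eqref{obs} is at most $C/l$, with $C$ independent of $l$. Letting $l\to\infty$ shows that \eqref{obs} fails.
\end{proof}

\section{Conclusion}

For whole faces of a box and locally finite schedules, the covering criterion of \cite{AAL} remains exact in every dimension once it is tested on the components of each unit velocity. For exchange at a constant rate, it identifies the resonant switching times and the least order of growth of $T_{opt}$.

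Two questions are left open. For $d\ge2$ we have no characterization of the observable measurable schedules, and Theorem \ref{measurable} shows that \eqref{cover} is not one. Also, the proof of Theorem \ref{uniform} is by compactness and gives no explicit constant in \eqref{obs}.

\end{document}
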